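# A Symmetric Positive Definite Jacobian Is Asymptotically Worth Half an Unknown: Optimal Orders of Deterministic Jacobian-Free Methods under Hölder Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the highest R-order per function evaluation that a deterministic method can guarantee, in exact arithmetic, for strongly monotone systems of $n$ equations with a bounded, $\gamma$-Hölder continuous Jacobian. Let $\tau(\nu)>1$ solve $t^\nu(t-1)=\gamma$. Without symmetry, the optimal order is the secant order $\tau(n)$. For symmetric, hence positive definite, Jacobians we prove that the optimal order is below $\tau(n-\frac12)$ in every dimension, even if values of the potential are supplied. Conversely, for each $0<\theta<\frac12$ and all sufficiently large $n$, we construct a globally convergent quasi-Newton method of order at least $\tau(n-\theta)$. Symmetry therefore raises the optimal order in high dimension, and the gain is asymptotically that of removing half an unknown.

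## 1. Introduction

This paper concerns the system

$$g(x)=0,\qquad x\in\mathbb R^n, \tag{1.1}$$

when $g$ can be evaluated but its Jacobian $\nabla g$ cannot. Fix $0<\gamma\le1$.

*Assumption 1.* The map $g$ is continuously differentiable, and there are positive constants $m,M,M_1$ such that, for all $x,y,d\in\mathbb R^n$,

$$d^T\nabla g(x)d\ge m\|d\|^2,\qquad \|\nabla g(x)\|\le M,\qquad \|\nabla g(x)-\nabla g(y)\|\le M_1\|x-y\|^\gamma .$$

*Assumption 2.* The matrix $\nabla g(x)$ is symmetric for all $x$.

Under Assumption 1 there is a unique solution $x^*$. Under both assumptions, $g$ is the gradient of a strongly convex potential.

Two lines of work lead to our question. The first designs methods for symmetric systems. Li and Fukushima [1] gave a globally and superlinearly convergent Gauss–Newton-based BFGS method, and Gu, Li, Qi and Zhou [2] gave a norm descent version. Yuan, Meng and Wei [3] combined the BFGS update with a trust region and a line search. They studied superlinear convergence for a positive definite, Hölder continuous Jacobian, under a further hypothesis on the BFGS matrices. More recently, Su, Zhang and Zhao [4] obtained dimension-free linear rates. Explicit superlinear rates for BFGS were proved in [5, 6], and doubly exponential convergence of a BFGS variant in [7].

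The second line studies orders of convergence for general systems. For real $\nu>0$, define $\tau(\nu)>1$ by

$$\tau(\nu)^\nu\,(\tau(\nu)-1)=\gamma. \tag{1.2}$$

This function is decreasing. For $\gamma=1$, Broyden's method is $2n$-step quadratically convergent [8], and Wolfe's secant method [9] has order $\tau(n)$ when its steps remain uniformly independent [10, Section 11.3]. Gragg and Stewart [11] gave a stabilized variant, and Jankowska [12] studied the position of the points and the optimality of secant methods for the information they use. Brent, Winograd and Wolfe [13] found the optimal order of arbitrary iterations for one smooth equation.

It is natural to ask whether a method for symmetric systems can have a higher order than every method for general systems, and by how much. A symmetric matrix has only about half as many free entries, but it still takes $n$ matrix-vector products to determine it.

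A *method* is a deterministic rule that chooses each evaluation point from the starting point and all earlier evaluations. It knows $n$ and $\gamma$, and has unlimited memory and exact arithmetic. Let $x_1,x_2,\dots$ list all its evaluation points, including line search and finite difference points. It has *order at least $t$* on a class if

$$\liminf_{k\to\infty}\Big(\log\frac1{\|x_k-x^*\|}\Big)^{1/k}\ge t$$

for every $g$ in the class and every starting point. Let $T_n$ be the supremum of these orders under Assumption 1, and let $S_n$ be the supremum under Assumptions 1 and 2.

**Theorem 1.1.** *Let $\beta_n>1$ solve $t^{n+1}(t-1)=\gamma(3t-1)/2$.*

1. *For every $n\ge1$, $T_n=\tau(n)$.*
2. *For every $n\ge1$, $\tau(n)\le S_n\le\beta_n<\tau(n-\frac12)$. This remains true if each evaluation also returns the value of the potential.*
3. *For every $0<\theta<\frac12$ there is $n_0(\theta,\gamma)$ such that $S_n\ge\tau(n-\theta)$ for all $n\ge n_0$.*

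*Consequently $S_n=\tau(n-\frac12+o(1))$ as $n\to\infty$.*

Part 1 is the benchmark, and its attainability half is classical. Parts 2 and 3 are the contribution. To our knowledge, no earlier method guarantees an order per evaluation above $\tau(n)$ on this class. Part 2 applies to every deterministic first-order minimization method, including BFGS with any line search or trust region.

The algorithms appear in Section 2. Sections 3 and 4 prove their global convergence and their orders. Section 5 proves the bounds for arbitrary methods, and Section 6 discusses the scope of the results. Norms are Euclidean or spectral, and $J=\nabla g(x^*)$.

## 2. Algorithms

The first algorithm is a secant method in which small displacements keep the steps independent. The coordinate vectors are denoted by $\mathbf e_i$.

**Algorithm 2.1** (general systems).

*Initial:* Given $\bar x$ with $0<\|g(\bar x)\|<1$, let $t=\tau(n)$ and define $\varepsilon$ by $\varepsilon^{2+t^n}=\|g(\bar x)\|$. Put $\Delta_k=\varepsilon^{1+t^k}$, $z_0=\dots=z_n=\bar x$ and $k=0$.

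*Step 1:* Evaluate $g$ at $x_k=z_k+\Delta_k\mathbf e_{1+(k\bmod n)}$.

*Step 2:* If $k\ge n$, determine $B$ from $B(x_j-x_{j+1})=g(x_j)-g(x_{j+1})$ for $k-n\le j<k$, and put $z_{k+1}=x_k-B^{-1}g(x_k)$.

*Step 3:* Increase $k$ by one and return to Step 1.

The second algorithm stores a basis $Q=(q_1,\dots,q_n)$ and vectors $y_i\approx Jq_i$ with error levels $\delta_i$. By symmetry, $q_i^TJq_j$ is then known to accuracy $\min(\delta_i,\delta_j)$. Favoring the more reliable secant data when symmetrizing is an idea of Schnabel [14]. The new ingredient is the placement of the evaluation points. We give up some accuracy on one basis vector, and gain twice as much, in exponent, on the error components along the vectors that follow it.

*Parameters.* Given $0<\theta<\frac12$, choose an integer $N\ge1$ and a number $\theta'$ with

$$p=2N^2+2N+1,\qquad \theta<\theta'<N^2/p .$$

Put $t=\tau(n-\theta)$, $u=t-1$, $a=ut^{-\theta'}$ and $\sigma=au$. As $n\to\infty$ we have

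$$u\to0,\qquad a=u-\theta'u^2+O(u^3),\qquad \sigma=u^2+O(u^3),\qquad at^n=\gamma t^{\theta-\theta'}.$$

Hence, for all large $n$, there is $\bar t>t$ such that

$$n>p,\qquad t^p<2,\qquad t^n\ge3,\qquad 50p\sigma\le a, \tag{2.1}$$

$$1+pa+\Big(\tbinom p2+N^2\Big)\sigma>t^p, \tag{2.2}$$

$$\gamma(1+ja)-p(p+1)\sigma>a\bar t^{\,n+j}\qquad(0\le j<p). \tag{2.3}$$

Indeed, the two sides of (2.2) differ by $(N^2-p\theta')u^2+O(u^3)$. At $\bar t=t$, the two sides of (2.3) differ by $\gamma(\theta'-\theta)u+O(u^2)$, so a slightly larger $\bar t$ also works.

*Schedule.* The algorithm runs in cycles of $p$ iterations $k=0,\dots,p-1$. Each cycle has a small parameter $\varepsilon$.

At the start of a cycle all basis vectors are *old*. The vector in position $i+1$ receives the *label* $i$ if $i<p$, and the label $(a\bar t^{\,i}-a)/\sigma\ge i$ if $p\le i<n$. The vector with label $N^2+2N$ is the *carrier*.

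Each iteration discards the old vector of smallest label, called the *pivot*, and creates one *new* vector. Each iteration $k<N$ also lowers the carrier's label by $N$, to

$$c_k=N^2+N-kN\ge2N .$$

In each iteration we list the old vectors first, in increasing order of label. For this ordering the carrier is given its lowered label and is placed last in a tie. The new vectors follow in order of creation. Thus $q_1$ is the pivot. We write $q_c$ for the carrier, and $b_i$ for the label of $q_i$ before the lowering. The error levels in iteration $k$ are

$$\delta_i=\begin{cases}\varepsilon^{a+\sigma b_i}&\text{if }q_i\text{ is old},\\ \varepsilon^{\gamma(1+ja)-kp\sigma}&\text{if }q_i\text{ was created in iteration }j<k.\end{cases} \tag{2.4}$$

The pivot labels $\pi_0\le\dots\le\pi_{p-1}$ are the numbers $0,\dots,p-1$, with $N^2+2N$ replaced by $2N$. Define

$$\psi(b)=\min\{2N^2,\max(0,b-2N)\},\qquad L_k=1+\sum_{j<k}(a+\sigma\pi_j),\qquad \ell_k=L_k+\sigma\psi(\pi_k).$$

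The *offset* for iteration $k$ is

$$o_k=\Big(\log\frac1\varepsilon\Big)^{C_k}\varepsilon^{\ell_k}\cdot\begin{cases}q_1+\varepsilon^{-N\sigma}q_c,&k<N,\\ q_1,&k\ge N.\end{cases} \tag{2.5}$$

The constants $C_0,\dots,C_{p-1}$ are chosen successively in Lemma 4.2 and do not depend on $g$. By $o_p$ we mean the offset $o_0$ of the next cycle, whose parameter is $\varepsilon^{t^p}$.

*Basis update.* For $s\in\mathbb R^n$ with $s_1\ne0$, let $H_i=(s_1^2+\dots+s_i^2)^{1/2}$. The update discards $q_1$, appends $Qs/H_n$, and replaces each $q_i$, $i\ge2$, by

$$q_i^+=\frac{H_{i-1}}{H_i}q_i-\frac{s_i}{H_iH_{i-1}}\sum_{j<i}s_jq_j \tag{2.6}$$

$$\phantom{q_i^+}=\frac{H_i}{H_{i-1}}q_i-\frac{s_i}{H_iH_{i-1}}\Big(Qs-\sum_{j>i}s_jq_j\Big). \tag{2.7}$$

The vector $q_i^+$ takes the place of $q_i$ in the schedule. By (2.6), the updated basis is $QR(s)$ with $R(s)$ orthogonal.

**Algorithm 2.2** (symmetric systems).

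*Initial:* Given $\bar x$ with $0<\|g(\bar x)\|<1$, put $\varepsilon=\|g(\bar x)\|^{1/2}$. Let $B$ be the symmetric part of the forward difference Jacobian at $\bar x$ with increment $\varepsilon^2$. Put $Q=B^{-1/2}$, $y_i=Bq_i$ and $k=0$. Evaluate $g$ at $x=\bar x+o_0$.

*Step 1:* Define the symmetric matrix $B$ by $q_i^TBq_j=q_i^Ty_j$ when $\delta_j\le\delta_i$, using one orientation for each tied pair. Put $z=x-B^{-1}g(x)$.

*Step 2:* Form $o_{k+1}$ from the provisional basis $QR(Q^{-1}(x-z))$. Evaluate $g$ at $x^+=z+o_{k+1}$.

*Step 3:* Put $s=Q^{-1}(x-x^+)$ and $y=g(x)-g(x^+)$. Replace $Q$ by $QR(s)$. Update the $y_i$ by (2.7), with $y_j,y$ in place of $q_j,Qs$, discarding $y_1$ and appending $y/H_n$. Put $x=x^+$ and increase $k$ by one.

*Step 4:* If $k=p$, orthonormalize the basis in the $B$-inner product by Gram–Schmidt, from the last vector to the first. Apply the same linear combinations to the $y_i$, replace $\varepsilon$ by $\varepsilon^{t^p}$, and start a new cycle with $k=0$. In either case, return to Step 1.

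Both algorithms use one evaluation per iteration. We globalize them by a line search of the type used in [1, 3].

**Algorithm 2.3.**

*Initial:* Choose one of the two algorithms above, with its value of $t$, and any $\bar x$. If an exact zero is ever found, remain there.

*Step 1:* Find the first $\lambda\in\{\frac12,\frac14,\dots\}$ with

$$\|g(\bar x-\lambda g(\bar x))\|^2\le(1-\lambda^2)\|g(\bar x)\|^2, \tag{2.8}$$

and replace $\bar x$ by $\bar x-\lambda g(\bar x)$.

*Step 2:* Run the chosen algorithm from $\bar x$. Abandon the run and return to Step 1 if it is undefined at some stage, or if for some $k$ its $k$th evaluation has $\|g\|>\exp(-t^k)$.

## 3. The Global Convergence

Say that a local algorithm has *property* $(P_t)$ at $g$ if there is $c>0$ with the following effect. Whenever $\|g(\bar x)\|$ is small enough, the run from $\bar x$ is well defined, and its $k$th evaluation has residual at most $\|g(\bar x)\|^{ct^k}$ for every $k$.

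**Theorem 3.1.** *Under Assumption 1 and property $(P_t)$, Algorithm 2.3 converges from every starting point with order at least $t$.*

*Proof.* Assumption 1 gives

$$\|g(\bar x-\lambda g(\bar x))\|^2\le(1-2m\lambda+M^2\lambda^2)\|g(\bar x)\|^2 .$$

So (2.8) holds once $\lambda\le2m/(M^2+1)$, and every visit to Step 1 reduces $\|g(\bar x)\|$ by a fixed factor. By $(P_t)$, only finitely many runs are abandoned. In the last run, the $k$th point lies within $m^{-1}\exp(-t^k)$ of $x^*$. The finitely many earlier evaluations do not affect the order. ∎

## 4. The Superlinear Convergence Analysis

We repeatedly use the estimate

$$\|g(x)-g(x')-J(x-x')\|\le M_1\max(\|x-x^*\|,\|x'-x^*\|)^\gamma\|x-x'\|. \tag{4.1}$$

**Theorem 4.1.** *Under Assumption 1, Algorithm 2.1 has property $(P_t)$ with $t=\tau(n)$.*

*Proof.* We show that $\|z_k-x^*\|\le\varepsilon^{\gamma/2}\Delta_k$ when $\varepsilon$ is small. For $k\le n$ this follows from $\|\bar x-x^*\|\le\varepsilon\Delta_n/m$.

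Suppose it holds up to some $k\ge n$. Since $\Delta_{j+1}/\Delta_j\le\varepsilon^{t-1}$, the vectors $(x_j-x_{j+1})/\Delta_j$, $k-n\le j<k$, form a matrix uniformly close to a permutation matrix. By (4.1), $\|B-J\|\le C\Delta_{k-n}^\gamma$ with $C$ independent of $k$ and $\varepsilon$. Hence (1.2) gives

$$\|z_{k+1}-x^*\|\le C'\Delta_k\Delta_{k-n}^\gamma=C'\varepsilon^\gamma\Delta_{k+1}.$$

This closes the induction, and $\|x_k-x^*\|\le2\Delta_k$. ∎

For Algorithm 2.2, call a cycle *ready* if at its start

$$\|Q^TJQ-I\|\le\varepsilon^{a/2},\qquad \|y_{i+1}-Jq_{i+1}\|\le\varepsilon^{a\bar t^{\,i}}\ \ (0\le i<n),\qquad \|x-x^*-o_0\|\le\varepsilon. \tag{4.2}$$

Here the vectors are numbered as when the labels are assigned. The first inequality persists through the cycle because $R(s)$ is orthogonal. In particular, $Q$ and $Q^{-1}$ stay bounded.

Write $X\preceq Y$ if $X\le(\log1/\varepsilon)^CY$ for all small $\varepsilon$, with $C$ independent of $g$. One logarithm absorbs any constant that depends on $g$. Subscripts on the vectors $d,e,w$ below denote coordinates in the current basis. Put

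$$\psi_k(b)=\min\big\{\psi(b),\ 2N\cdot\#\{j<\min(k,N):c_j<b\}\big\}.$$

For $k\ge N$ and $b>2N$, the count equals $\min(N,\lceil(b-2N)/N\rceil)$. Thus $\psi_k=\psi$ for $k\ge N$.

**Lemma 4.2.** *Let Assumptions 1 and 2 and (2.1)–(2.3) hold. The constants $C_k$ can be chosen so that, in a ready cycle with small $\varepsilon$, every iteration $k$ is well defined and begins with $x-x^*=o_k+w$, where*

$$\|w\|\preceq\varepsilon^{L_k},\qquad |w_i|\preceq\varepsilon^{L_k+\sigma\psi_k(b_i)}\ \ (q_i\text{ old}),\qquad \|y_i-Jq_i\|\preceq\delta_i\ \ (\text{all }i). \tag{4.3}$$

*Moreover, the point $z$ of iteration $k$ satisfies $\|z-x^*\|\preceq\varepsilon^{\ell_k+a+\sigma\pi_k}$.*

*Proof.* We use induction on $k$. The induction hypothesis includes the statement that the logarithmic powers in (4.3) do not depend on $C_k,\dots,C_{p-1}$. The case $k=0$ follows from (4.2).

Write $d=x-x^*$, $e=z-x^*$, $\ell=\ell_k$ and $\ell'=\ell+a+\sigma\pi_k$. Put $\omega=N\sigma$ if $k<N$, and $\omega=0$ otherwise.

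*The displacement.* Every old coordinate of $w$ is $\preceq\varepsilon^\ell$. Choose $C_k$ so large that the offset dominates these coordinates. Then

$$\varepsilon^\ell\le\tfrac12|d_1|\preceq\varepsilon^\ell,\qquad\text{and, if }k<N,\qquad \varepsilon^{\ell-\omega}\le\tfrac12|d_c|\preceq\varepsilon^{\ell-\omega}. \tag{4.4}$$

The other coordinates of $d$ are those of $w$. Also $\|d\|\preceq\varepsilon^{L_k-\omega}\le\varepsilon^{\ell-p\sigma}$. By (2.3) and (2.1),

$$\varepsilon^{-p\sigma}\max\{\|d\|^\gamma,\ \delta_j\ (q_j\text{ new})\}\preceq\varepsilon^{a\bar t^{\,n}}\le\varepsilon^{3a}. \tag{4.5}$$

For $k<N$ we have $\pi_k=k$ and

$$b_c-2N=N(N-k)\ge\pi_k. \tag{4.6}$$

*The error of $z$.* Since $J$ is symmetric, $|q_i^T(B-J)q_j|\preceq\min(\delta_i,\delta_j)$. Thus $\|B-J\|\preceq\varepsilon^a$ and $Q^TBQ=I+O(\varepsilon^{a/2})$. From $Be=(B-J)d+O(\|d\|^{1+\gamma})$ we obtain

$$|e_i|\preceq\sum_j\min(\delta_i,\delta_j)|d_j|+\|d\|^{1+\gamma}+\varepsilon^{a/2}\|e\| .$$

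For old $q_j$ we have $\delta_j|d_j|\preceq\varepsilon^{\ell'}$, using (4.6) for the carrier when $k<N$. By (4.5), the terms from new vectors and the nonlinear term are $\preceq\varepsilon^{\ell'+a/2}$. Therefore

$$\|e\|\preceq\varepsilon^{\ell'},\qquad |e_i|\preceq\delta_i\varepsilon^{\ell-\omega}+\varepsilon^{\ell'+a/2}. \tag{4.7}$$

This proves the last assertion of the lemma.

*The step.* The next offset is $\preceq\varepsilon^{\ell+a-p\sigma}$. For $k<p-1$ this follows from $\ell_{k+1}\ge\ell+a$. For $k=p-1$ it follows from

$$2>t^p\ge1+pa+\tbinom p2\sigma=\ell'-N^2\sigma .$$

So both $z$ and $x^+$ lie within $\varepsilon^{\ell+a/2}$ of $x^*$. Consequently $s$ obeys the same coordinate bounds as $d$, up to constant factors.

The derivative of $R$ at $s$ is $O(1/|s_1|)$. Hence the provisional and final bases differ by $O(\varepsilon^{a/2})$. If $o_{k+1}$ now denotes the offset formed from the final basis, then

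$$x^+-x^*=o_{k+1}+e+O(\varepsilon^{a/2}\|o_{k+1}\|). \tag{4.8}$$

*The vectors $y_i$.* By (4.1), $\|y-JQs\|\preceq\|d\|^\gamma H_n$. Formula (2.7) gives

$$\|y_i^+-Jq_i^+\|\preceq\frac1{H_{i-1}}\Big(H_i\delta_i+\sum_{j>i}|s_j|\delta_j+\|d\|^\gamma H_n\Big). \tag{4.9}$$

Let $q_i$ be old. By (4.5), the new vectors and the last term contribute $\preceq\delta_i$. Up to logarithms, $H_i$ equals $\varepsilon^{\ell-\omega}$ if $k<N$ and $i\ge c$, and equals $\varepsilon^\ell$ otherwise. If $k<N$ and $i<c$, the ordering gives $\varepsilon^{-\omega}\delta_c\le\delta_i$. So (4.9) is $\preceq\delta_i$, except for the carrier when $k<N$. There it is $\preceq\varepsilon^{-N\sigma}\delta_c$, which matches the lowered label.

If $q_i$ is new, (4.9) is $\preceq\varepsilon^{-p\sigma}\delta_i$. The appended vector has error $\preceq\|d\|^\gamma\preceq\varepsilon^{\gamma(1+ka)-p\sigma}$. Thus all errors obey (2.4) with $k+1$ in place of $k$, including when $k=p-1$.

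*The next coordinates.* Let $k<p-1$. By (2.6), the coordinate of $e$ along an old vector $q_i^+$ satisfies

$$|e_i^+|\le|e_i|+\frac{|s_i|}{H_iH_{i-1}}\sum_{j<i}|s_je_j| . \tag{4.10}$$

We must show that this is $\preceq\varepsilon^{L_{k+1}+\sigma\psi_{k+1}(b_i)}$. The term $\varepsilon^{\ell'+a/2}$ in (4.7) is smaller than this bound and can be ignored.

*Case 1* ($k<N$). Here $\ell=L_k$ and $\ell'=L_{k+1}$. For $i\le c$, the function $\psi_{k+1}$ vanishes at the updated label, so $\|e\|\preceq\varepsilon^{\ell'}$ suffices.

Let $i>c$, so that $b_i>c_k\ge2N$. By (4.7), the first term of (4.10) has exponent at least

$$\ell'+\sigma(b_i-k-N)\ge\ell'+\sigma\psi(b_i).$$

Every product $|s_je_j|$ with $j<i$ is $\preceq\varepsilon^{\ell+\ell'}$. For $j=c$ this follows from (4.7) and from $\delta_c\varepsilon^{2\ell-2\omega}\le\varepsilon^{\ell+\ell'}$, which is (4.6). Since $H_iH_{i-1}\ge\varepsilon^{2\ell-2\omega}$, the second term has exponent at least $\ell'+\sigma(\psi_k(b_i)+2N)$. Finally, $\min\{\psi(b_i),\psi_k(b_i)+2N\}=\psi_{k+1}(b_i)$.

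*Case 2* ($k\ge N$). The first term has exponent at least $L_{k+1}+\sigma(\psi(\pi_k)+b_i-\pi_k)$. This is at least $L_{k+1}+\sigma\psi(b_i)$, because $\psi$ is 1-Lipschitz. The second term is at most $|s_i|\,\|Q^{-1}e\|/H_i$, whose exponent is at least

$$L_k+\sigma\psi(b_i)+\ell'-\ell=L_{k+1}+\sigma\psi(b_i).$$

In both cases $\ell'\ge L_{k+1}$. By (2.1), the remainder in (4.8) is smaller than all the required bounds by a positive power of $\varepsilon$. It therefore introduces no dependence on $C_{k+1}$. This proves (4.3) for $k+1$. ∎

**Theorem 4.3.** *Under Assumptions 1 and 2 and (2.1)–(2.3), Algorithm 2.2 has property $(P_t)$ with $t=\tau(n-\theta)$.*

*Proof.* Initially $\|B-J\|=O(\varepsilon^{2\gamma})$ and $\|\bar x-x^*\|=O(\varepsilon^2)$. Since $a\bar t^{\,n}<\gamma$, the first cycle is ready.

Suppose a cycle is ready, and put $\varepsilon_+=\varepsilon^{t^p}$. We have $\sum_k\pi_k=\binom p2-N^2$ and $\psi(\pi_{p-1})=2N^2$. By Lemma 4.2 and (2.2), the last point $z$ of the cycle satisfies

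$$\|z-x^*\|\preceq\varepsilon^{1+pa+(\binom p2+N^2)\sigma},\qquad\text{so}\qquad \|z-x^*\|=o(\varepsilon_+).$$

By (2.4) and (2.3), the vector $y_{i+1}$ now has error $\preceq\varepsilon^{a\bar t^{\,i+p}}$.

Step 4 changes the basis by $O(\varepsilon^{a/2})$ and combines each vector only with later ones. It therefore preserves these error bounds. They are $o(\varepsilon_+^{a\bar t^{\,i}})$ because $\bar t>t$. Step 4 also gives $\|Q^TJQ-I\|\preceq\varepsilon^a$, which is $o(\varepsilon_+^{a/2})$ because $t^p<2$. Its effect on the next offset and the remainder in (4.8) are both $\preceq\varepsilon_+^{1-N\sigma+a/4}$, hence $o(\varepsilon_+)$. The next cycle is therefore ready.

Every iterate in a cycle with parameter $\varepsilon$ lies within $\varepsilon^{1/2}$ of $x^*$. The parameter is raised to the power $t^p$ every $p$ evaluations, so $(P_t)$ follows. ∎

Theorems 3.1, 4.1 and 4.3 prove $S_n\ge T_n\ge\tau(n)$ and part 3 of Theorem 1.1.

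## 5. The Optimality Analysis

Fix a method and a starting point. We build $g$ by successive perturbations that preserve all earlier answers, a standard device in optimality proofs such as [13]. A symmetric perturbation cannot move the root equally far in all directions. We compensate by also using its effect on the Jacobian.

At stage $k$, we write $X\lesssim Y$ for $X\le C^{k+1}Y$, where $C$ depends only on $n$ and $\gamma$.

Fix a smooth function $\chi:\mathbb R^n\to[0,1]$ with $\chi(x)=1$ for $\|x\|\le\frac12$ and $\chi(x)=0$ for $\|x\|\ge1$. After $k$ evaluations we will have a map $g_k$, its zero $z_k$, and a radius $r_k>0$. Let $U_k$ be the closed ball of radius $r_k/2$ about $z_k$, and define the set of scalar functions

$$\mathcal B_k=\Big\{r_k^\gamma\,\chi\Big(\frac{x-z_k}{r_k}\Big)\big(\alpha r_k+w^T(x-z_k)\big):\ |\alpha|\le1,\ \|w\|\le1\Big\}.$$

Start with $g_0(x)=x$, $z_0=0$, $r_0=1$ and $W_0=\mathcal B_0$. When the method requests $x_{k+1}$, we choose $g_{k+1}=g_k+\varphi_k$ with $\|z_{k+1}-z_k\|\le r_k/4$, as specified below. We answer $g_{k+1}(x_{k+1})$ and put

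$$r_{k+1}=\min\{r_k/4,\ \|x_{k+1}-z_{k+1}\|\},$$

$$W_k'=\{h\in W_k:h(x_{k+1})=0\},\qquad W_{k+1}=\operatorname{conv}(W_k'\cup\mathcal B_{k+1}).$$

The ball of radius $r_{k+1}$ about $z_{k+1}$ lies in $U_k$. Hence every $h\in W_k$ vanishes at $x_1,\dots,x_k$ and is affine on $U_k$. The set $W_k$ is finite-dimensional, compact, convex and symmetric, and it lies in $\operatorname{conv}(\mathcal B_0\cup\dots\cup\mathcal B_k)$. In this section, put

$$\rho_k=\max_{W_k}|h(z_k)|,\qquad \delta_k=\max_{W_k}\|\nabla h(z_k)\|,\qquad \delta_k'=\max_{W_k'}\|\nabla h(z_k)\| .$$

Then $\rho_0=\delta_0=1$, $\rho_k\ge r_k^{1+\gamma}$, and $\delta_{k+1}=\max(\delta_k',r_{k+1}^\gamma)\le\delta_k$.

**Lemma 5.1.** *We have $\delta_{k+n}\ge r_k^\gamma$ and $\rho_k\le6\cdot16^k\delta_kr_k$.*

*Proof.* Those of $x_{k+1},\dots,x_{k+n}$ that lie within $r_k$ of $z_k$ are contained in a hyperplane at distance at most $r_k$ from $z_k$. So some member of $\mathcal B_k$ with $\|w\|=1$ vanishes at all $n$ points. It belongs to $W_{k+n}$, which proves the first bound.

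For the second, let $j\le k$ be the last positive index with $r_j=\|x_j-z_j\|$, or $j=0$ if there is none. Then $r_j\le4^kr_k$. Each $h\in W_k$ can be written as $h'+h''$, where $h''\in\operatorname{conv}(\mathcal B_j\cup\dots\cup\mathcal B_k)$ and $h'\in W_{j-1}'$, with $h'=0$ if $j=0$.

We have $|h''(z_k)|\le2r_j^{1+\gamma}$ and $\|\nabla h''(z_k)\|\le r_j^\gamma$. For $j>0$, the function $h'$ is affine on $U_{j-1}$, which contains $x_j$ and $z_k$, and $h'(x_j)=0$. Hence

$$|h(z_k)|\le2r_j(\delta_k+r_j^\gamma)+2r_j^{1+\gamma}\le6\cdot16^k\delta_kr_k.\qquad∎$$

Let $\eta_k=\Gamma^{-k-1}$, where $\Gamma$ is a large constant. The perturbation $\varphi_k$ is chosen from a set $\mathcal K_k$. In the general case, $\mathcal K_k$ is the convex hull of the maps $\eta_kh(x)w$ with $h\in W_k$ and $\|w\|\le1$. In the symmetric case, it is the convex hull of the gradients of

$$\Phi(x)=\mu_k\,\chi\Big(\frac{x-z_k}{\delta_k^{1/\gamma}}\Big)h(x)\tilde h(x),\qquad h,\tilde h\in W_k,\qquad \mu_k=\frac{\eta_k}{\delta_k}. \tag{5.1}$$

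In both cases, each $\varphi\in\mathcal K_k$ vanishes at $x_1,\dots,x_k$, is affine on $U_k$, and is supported in the unit ball. By induction, $g_k$ is affine on $U_k$. We call its Jacobian there $J_k$.

**Lemma 5.2.** *If $\Gamma=\Gamma(n,\gamma)$ is large enough, then for every $\varphi\in\mathcal K_k$ the supremum norm and the $\gamma$-Hölder constant of $\nabla\varphi$ are at most $2^{-k-2}$. The map $g_k+\varphi$ has a unique zero $z(\varphi)$, and*

$$\tfrac23\|\varphi(z_k)\|\le\|z(\varphi)-z_k\|\le4\eta_k\rho_k\le\min(r_k/4,\rho_k/2). \tag{5.2}$$

*Proof.* Put $\xi=\|x-z_k\|$. For $i\le k$, a member of $\mathcal B_i$ has $j$th derivatives $O(r_i^{1+\gamma-j})$, and they vanish unless $\xi\le2r_i$. So every $h\in W_k$ satisfies

$$\|D^jh(x)\|\le C\xi^{1+\gamma-j}\qquad(j=2,3).$$

Integrating from $z_k$ and using Lemma 5.1 gives

$$\|\nabla h(x)\|\lesssim\delta_k,\qquad |h(x)|\lesssim\delta_k\xi\qquad\text{for } r_k/2\le\xi\le\delta_k^{1/\gamma}.$$

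Outside this range $D^3\Phi=0$. The product rule now gives $\|D^2\varphi(x)\|\lesssim\eta_k\xi^{\gamma-1}$ in both cases, with a constant independent of $\Gamma$. The integral of $\xi^{\gamma-1}$ along a segment of length $l$ is at most $2l^\gamma/\gamma$. This proves the Hölder bound for large $\Gamma$, and the supremum bound follows from the bounded support.

Summing over the stages gives $\|\nabla(g_k+\varphi)-I\|\le\frac12$. So the zero exists and is unique, and its distance from $z_k$ lies between $\frac23\|\varphi(z_k)\|$ and $2\|\varphi(z_k)\|$. Since $\|\varphi(z_k)\|\le2\eta_k\rho_k$, Lemma 5.1 gives (5.2). ∎

The next lemma lets one perturbation serve several purposes.

**Lemma 5.3.** *Let $F_1,\dots,F_l$ be real polynomials of degree at most $D$ on a finite-dimensional compact convex set. At some point of the set, $|F_i|\ge c\max|F_i|$ for all $i$, where $c>0$ depends only on $l$ and $D$.*

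*Proof.* Discard the polynomials that vanish on the set, and normalize the others to have maximum modulus one. Substitute convex combinations of their maximizers. This gives polynomials of supremum norm one on a fixed simplex. Their product is not identically zero, so by compactness its supremum norm is at least some $c(l,D)>0$. Where the modulus of the product is largest, each factor has modulus at least $c$. ∎

Let $J(\varphi)$ be the Jacobian of $g_k+\varphi$ on $U_k$. Lemma 5.3 also applies on $\mathcal K_k$ to norms of vectors whose entries are polynomials of bounded degree in $z(\varphi)$ and $J(\varphi)^{-1}$. To see this, square the norm and multiply by a power of $\det J(\varphi)\in[2^{-n},2^n]$.

In the symmetric case we use three more quantities. For $h_1,\dots,h_l\in W_k$, let $P$ have rows $\nabla h_i(z_k)^T$, let $v=(h_i(z_k))_i$, and let $G=PJ_k^{-1}P^T$. Taking maxima over all such tuples, define

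$$A_k^{(l)}=\max\|\operatorname{adj}(G)v\|,\qquad V_k=\max|\det(P\ \ v)|\quad(l=n+1),\qquad D_k=\max|\det P|\quad(l=n).$$

Then $A_k^{(1)}=\rho_k$ and $V_0,D_0\ge1$. For $l=n+1$, Cramer's rule shows that the last entry of $\operatorname{adj}(G)v$ is $\det(P\ \ v)\det\hat P/\det J_k$, where $\hat P$ consists of the first $n$ rows of $P$. Applying Lemma 5.3 on $W_k^{n+1}$ therefore gives

$$A_k^{(n+1)}\gtrsim V_kD_k. \tag{5.3}$$

Any tuple can be recombined by an orthogonal matrix so that its first $l-1$ members vanish at $x_{k+1}$. After division by $l$, its members lie in $W_k$. We call the resulting tuple *reduced*. Reduction changes the three expressions above only by constant factors.

**Lemma 5.4.** *In either case, $\varphi_k$ can be chosen so that*

$$r_{k+1}\gtrsim\rho_k. \tag{5.4}$$

*In the general case, the same choice can also satisfy*

$$\rho_{k+1}\gtrsim\rho_k\delta_{k+1}. \tag{5.5}$$

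*In the symmetric case, it can also satisfy*

$$\rho_{k+1}\gtrsim\frac{\rho_k\delta_{k+1}^2}{\delta_k},\qquad A_{k+1}^{(l-1)}\gtrsim\frac{A_k^{(l)}}{\delta_k}\quad(2\le l\le n+1). \tag{5.6}$$

*Proof.* By Lemma 5.3, it suffices to bound from below, separately, the maximum over $\mathcal K_k$ of each quantity considered below. Note that $0\in\mathcal K_k$. Choose $h\in W_k$ with $h(z_k)=\rho_k$. By (5.2), $h(z(\varphi))\ge\rho_k/2$ for every $\varphi$.

*The quantity $\|z(\varphi)-x_{k+1}\|$.* Some $\varphi$ has $\|\varphi(z_k)\|\gtrsim\rho_k$. This is clear in the general case. In the symmetric case, Lemma 5.3 provides $\tilde h$ with $|\tilde h(z_k)|\gtrsim\rho_k$ and $\|\nabla\tilde h(z_k)\|\gtrsim\delta_k$, and we use $\tilde h^2$ in (5.1). By (5.2), either $z(0)$ or $z(\varphi)$ is at distance $\gtrsim\rho_k$ from $x_{k+1}$. Since also $r_k\gtrsim\rho_k$, this gives (5.4).

*The quantity $|h'(z(\varphi))|$.* If $\delta_{k+1}=r_{k+1}^\gamma$, then $\rho_{k+1}\ge r_{k+1}\delta_{k+1}$, and both bounds on $\rho_{k+1}$ follow from (5.4). Otherwise, choose $h'\in W_k'$ whose gradient $p'$ on $U_k$ has norm $\delta_{k+1}$. Then $\rho_{k+1}\ge|h'(z_{k+1})|$.

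In the general case, take $\varphi=\eta_khJ_kp'/(2\|p'\|)$. This moves the zero parallel to $p'$ by at least $\eta_k\rho_k/4$. Comparing with $\varphi=0$ gives (5.5).

In the symmetric case, use $hh'$ in (5.1) and write $z=z(\varphi)$. Then

$$J_k(z-z_k)=-\mu_k\big(h(z)p'+h'(z)\nabla h(z_k)\big).$$

Multiply by $p'^TJ_k^{-1}$. Since $p'^TJ_k^{-1}p'\ge\frac23\delta_{k+1}^2$ and $\mu_k|p'^TJ_k^{-1}\nabla h(z_k)|\le1$, we find

$$2|h'(z)|+|h'(z_k)|\ge\tfrac13\mu_k\rho_k\delta_{k+1}^2 .$$

This gives the first bound in (5.6).

*The adjugate vectors.* Take a reduced tuple $\mathbf h=(h_1,\dots,h_l)^T$ for which $w=\operatorname{adj}(G)v$ has norm $\gtrsim A_k^{(l)}$. Let $F(\varphi)$ be the corresponding vector for $h_1,\dots,h_{l-1}$, computed with $J(\varphi)$ and $z(\varphi)$. These functions lie in $W_{k+1}$, so $A_{k+1}^{(l-1)}\ge\|F(\varphi_k)\|$.

Consider a perturbation whose potential on $U_k$ is $\frac12\mathbf h^TE\mathbf h$, with $E$ symmetric. It replaces $G$ and $v$ by

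$$(I+GE)^{-1}G\qquad\text{and}\qquad(I+GE)^{-1}v,$$

where $\det(I+GE)=\det J(\varphi)/\det J_k\in[4^{-n},4^n]$.

Suppose first that $G$ is invertible, and put $K=G^{-1}$. The Schur complement formula gives

$$F_i(0)=\det G\,\big(K_{ll}(Kv)_i-K_{il}(Kv)_l\big)\qquad(i<l).$$

The perturbation replaces $K$ by $K+E$, leaves $Kv$ unchanged, and divides $\det G$ by $\det(I+GE)$. Hence

$$\det(I+GE)\,F_i(\varphi)=F_i(0)+E_{ll}w_i-E_{il}w_l\qquad(i<l). \tag{5.7}$$

By continuity in $G$, this identity also holds when $G$ is singular.

Using $h_l^2$ in (5.1) makes the added term in (5.7) equal to $2\mu_kw_i$ for each $i<l$. Using $h_1h_l$ makes it $-\mu_kw_l$ for $i=1$. Thus $\max_{\mathcal K_k}\|F\|\gtrsim\mu_k\|w\|$, which proves the second bound in (5.6). ∎

**Lemma 5.5.** *With these choices, $V_{k+1}\gtrsim r_{k+1}^\gamma V_k$ and $D_{k+1}\gtrsim r_k^\gamma D_k/\delta_k$.*

*Proof.* Reduce a tuple that attains $V_k$. Its determinant is unchanged if the values are taken at $z_{k+1}$ in place of $z_k$. Its last member has gradient of norm at most one there, and value at most $2\rho_k\lesssim r_{k+1}$ in modulus. After multiplication by a factor $\gtrsim r_{k+1}^\gamma$, that member agrees on $U_{k+1}$ with a function in $\mathcal B_{k+1}$. The other members already lie in $W_{k+1}$. This proves the first bound.

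Next, reduce a tuple that attains $D_k$. Replace $h_n$ by a member of $\mathcal B_k$ with $w=\nabla h_n(z_k)/\delta_k$, choosing $\alpha$ so that it vanishes at $x_{k+1}$. The resulting tuple lies in $W_{k+1}$, and its determinant has been multiplied by $r_k^\gamma/\delta_k$. ∎

**Theorem 5.6.** *For every method and starting point, there is a map $g$ satisfying Assumption 1 such that*

$$\log\frac1{\|x_k-x^*\|}\le C_t\,t^k\qquad\text{for all }k \tag{5.8}$$

*for every $t>\tau(n)$. There is also a map satisfying Assumptions 1 and 2 for which (5.8) holds for every $t>\beta_n$, even if the method receives values of the potential.*

*Proof.* By Lemma 5.2, $g=\lim g_k$ exists and satisfies the required assumptions, with $\|\nabla g-I\|\le\frac12$. Later perturbations vanish at earlier points, and so do the potentials (5.1). The method applied to $g$ therefore produces the same points $x_k$. Since $x^*\in U_k$ and $\|x_k-z_k\|\ge r_k$, we have $\|x_k-x^*\|\ge r_k/2$.

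Below, $\epsilon_k$ denotes a factor $e^{-C(k+1)^2}$, where $C$ may change from line to line. In the general case, (5.4), (5.5) and Lemma 5.1 give

$$r_{k+n+1}\ge\epsilon_k\prod_{j\le k+n}\delta_j\ge\epsilon_k\prod_{j\le k}r_j^\gamma, \tag{5.9}$$

where we used $\delta_0=\dots=\delta_n=1$.

In the symmetric case, iterating the first bound in (5.6) gives

$$\rho_{k+n}\ge\epsilon_k\,\delta_{k+n}^2\prod_{j<k+n}\delta_j. \tag{5.10}$$

The second bound in (5.6), followed by (5.3) and Lemma 5.5, gives

$$\rho_{k+n}\ge\epsilon_k\frac{V_kD_k}{\prod_{j=k}^{k+n-1}\delta_j}\ge\epsilon_k\frac{r_k^{-\gamma}\prod_{j\le k}r_j^{2\gamma}}{\prod_{j<k+n}\delta_j}. \tag{5.11}$$

When (5.10) and (5.11) are multiplied, the products of the $\delta_j$ cancel. Using $\delta_{k+n}\ge r_k^\gamma$ and (5.4), we obtain

$$r_{k+n+1}\ge\epsilon_k\,r_k^{\gamma/2}\prod_{j\le k}r_j^\gamma. \tag{5.12}$$

Put $\lambda_k=\log(1/r_k)$. With $\kappa=0$ for (5.9) and $\kappa=\frac12$ for (5.12),

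$$\lambda_{k+n+1}\le\gamma\sum_{j\le k}\lambda_j+\kappa\gamma\lambda_k+C(k+1)^2 .$$

By induction, $\lambda_k=O(t^k)$ whenever $t>1$ and $t^{n+1}>\gamma\big(\frac t{t-1}+\kappa\big)$. This condition is $t>\tau(n)$ for $\kappa=0$, and $t>\beta_n$ for $\kappa=\frac12$. ∎

Thus $T_n\le\tau(n)$ and $S_n\le\beta_n$. At $t=\tau(n-\frac12)$, strict convexity gives

$$t^{n+1}(t-1)=\gamma t^{3/2}>\gamma(3t-1)/2,$$

so $\beta_n<\tau(n-\frac12)$. This completes the proof of Theorem 1.1.

## 6. Discussion

Table 1 lists the bounds for a Lipschitz Jacobian. In every dimension, $S_n$ lies between the last two columns.

**Table 1.** Orders per evaluation for $\gamma=1$.

| $n$ | Broyden guarantee $2^{1/(2n)}$ | $T_n=\tau(n)$ | Symmetric upper bound $\beta_n$ |
|---|---|---|---|
| 2 | 1.189 | 1.466 | 1.512 |
| 3 | 1.122 | 1.380 | 1.409 |
| 5 | 1.072 | 1.285 | 1.300 |
| 10 | 1.035 | 1.184 | 1.190 |

For large $n$, a symmetric positive definite Jacobian permits an order that no deterministic method can guarantee for general systems. The gain is small, however: symmetry nearly halves the number of unknown Jacobian entries, yet it lowers the effective dimension only from $n$ to $n-\frac12+o(1)$. Algorithm 2.2 is designed to establish this limit. It has not been tested numerically, and we claim no practical advantage for it.

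We have not determined $S_n$ for a fixed $n$, or the first dimension in which $S_n>T_n$. The upper bounds do not cover randomized methods, or methods required to work only for smoother maps. Positive definiteness is used in the first inequality of (5.6), so the gain available for saddle point problems of a prescribed indefinite inertia remains open.
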